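\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FX}{\widetilde{\X}}
\newcommand{\FY}{\widetilde{\Y}}
\newcommand{\SX}{\overline{\X}}
\newcommand{\agg}{{\textstyle\int}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Strongly Monotone Aggregative Games under a Slater Condition:\\
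A Short Proof of Convergence from Nash to Wardrop Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacquot and Wan (2018) bound the distance between the variational Wardrop
equilibrium of a strongly, or aggregatively strongly, monotone nonatomic game
and the variational Nash equilibria of finite-player games that approximate it.
Action sets are convex and compact, costs are convex with bounded subgradients,
and the aggregate action is confined to a convex set. We give a short proof, in
which one separation argument in finite dimension replaces the comparison of the
coupled feasible sets. The original statement needs two corrections, and we
justify both by counterexamples. The relative interiors of the constraint set
and of the set of aggregate actions have to be assumed to meet. The bound for
games without constraint has to keep a term for the error on the action sets.
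With these corrections we obtain the whole theorem. If some aggregate action is
interior to the constraint set, the original conditions on spans and on the
interiors of the action sets can be dropped.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of Jacquot and Wan
\cite[Theorem 4.1]{JW}, on the approximation of a nonatomic aggregative game
with a coupling constraint by finite-player games. It also corrects the
statement in two places where it is false as printed.

\medskip
\noindent\textbf{Background.}
In an aggregative game, each player feels the others only through the sum of all
actions. With a continuum of players \cite{Schmeidler}, nobody can move this sum
alone, and Nash equilibrium gives way to Wardrop equilibrium. When the sum must
lie in a prescribed set $A$, both notions are defined by a variational
inequality over the profiles that respect the constraint. One then speaks of
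variational Nash equilibrium (VNE) and variational Wardrop equilibrium (VWE).
With infinitely many types of players, a VWE solves an infinite-dimensional
problem. The theorem of \cite{JW} estimates the error made by computing a VNE
instead.

\medskip
\noindent\textbf{Motivation.}
To compare two solutions of variational inequalities, one would like to test
each inequality at the other solution. Here, neither solution need be feasible
in the other game. Projecting player by player restores the individual
constraints, but it may violate the coupling constraint. For this reason,
\cite{JW} builds nearby profiles that satisfy all the constraints at once. This
takes a chain of five lemmas, which follow the relative boundaries of the action
sets, of the aggregate sets and of their intersections with the constraint sets.

We do not restore the coupling constraint. Each equilibrium has a price for
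violating it, and a Slater condition on the limit game bounds the prices in both
games. A small violation therefore has a small cost, and the player-by-player
projections suffice.

\medskip
\noindent\textbf{Main results.}
Let $\SX$ be the set of aggregate actions of the nonatomic game.
Theorem~\ref{thm:main} gives both estimates of \cite[Theorem 4.1]{JW}, in their
original form, under the original hypotheses and the Slater condition
$\ri\SX\cap\ri A\neq\emptyset$. Its proof uses one elementary lemma, applied
once to each game. If $\SX$ meets the interior of $A$, the span conditions and
the uniform interiority assumption of \cite{JW} are not needed.

The Slater condition is absent from \cite{JW}, and without it even convergence
can fail. Proposition~\ref{prop:nec} shows that no weaker condition on the pair
$(\SX,A)$ repairs the statement, apart from the case where $\SX\cap A$ is a
single point, which \cite[Remark 4.2]{JW} sets aside. The second correction
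concerns games without constraint. There the printed bound omits the error on
the action sets. We restore this term, and Example~\ref{ex:free} shows that it
is needed and has the right order.

\medskip
\noindent\textbf{Related work.}
Haurie and Marcotte \cite{HM} obtain Wardrop equilibria as limits of Nash
equilibria through variational inequalities. Paccagnan et al.\ \cite{PGPKL}
bound the distance between the two in finite games with coupling constraints,
where both inequalities have the same feasible set. Jacquot and Wan treat
heterogeneous routing games in \cite{JWrouting}. In \cite{JWtypes} they recast
\cite{JW} for approximations with finitely many types, and return to Nash
equilibria in an appendix. Jacquot, Wan, Beaude and Oudjane \cite{JWBO} prove an
analogue for large finite games. They use player-by-player projections when
there is no coupling (their Proposition 3), and an interior profile and the
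construction of feasible profiles otherwise (their Lemmas 2--4). From \cite{JW}
we keep the embedding of finite profiles as step functions, the individual
projections and the final use of monotonicity.

That a variational equilibrium carries a price common to all players is
classical \cite{Rosen,Harker}. So are the ingredients of our
Lemma~\ref{lem:price}: the existence of a multiplier by separation, and its
estimate by means of a Slater condition. See Bertsekas \cite{Bertsekas} for
related dual estimates, and Robinson \cite{Robinson} for the corresponding
primal error bound. Our contribution is to use this argument in place of the
geometric part of \cite{JW}, and to identify the hypothesis that the theorem
requires.

\medskip
\noindent\textbf{Structure.}
Sections~\ref{sec:finite} and~\ref{sec:nonatomic} describe the two classes of
games. Section~\ref{sec:approx} defines approximating sequences, states and
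proves the theorem, and ends with the counterexamples.

\medskip
\noindent\textbf{Notations.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $\R^T$, and
$\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ in $L^2=L^2([0,1],\R^T)$. For
$x\in L^2$, put $\agg x=\int_0^1x_\theta\,d\theta$, so that
$\|\agg x\|\le\|x\|_2$. In either space, $\dist$ is the distance from a point to
a set. The Hausdorff distance is $d_H$, the closed ball of center $z$ and radius
$r$ is $N_r(z)$, and $\partial_1$ is the subdifferential in the first variable.
The relative interior $\ri C$ is the interior of $C$ in its affine hull
$\aff C$.

We use three facts on nonempty convex sets $C,C'$ in finite dimension
\cite[Sections 6 and 11]{Rock}:
\begin{itemize}
\item[(F1)] if $C\cap C'=\emptyset$, some nonzero linear form $\ell$ satisfies
$\inf_C\ell\ge\sup_{C'}\ell$;
\item[(F2)] $\ri(C-C')=\ri C-\ri C'$;
\item[(F3)] $\ri C\neq\emptyset$, and $(1-t)C+tc\subset\ri C$ for $c\in\ri C$
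and $0<t\le1$.
\end{itemize}

\section{Games with Finitely Many Players}\label{sec:finite}

In a finite-player aggregative game $\G(A)$, player $i$ picks $x_i$ in a
nonempty convex compact set $\X_i\subset\R^T$ and pays $f_i(x_i,X)$, where
$X=\sum_jx_j$. The aggregate $X$ must belong to a closed convex set $A$. The
case without constraint is $A=\R^T$. The function
$\hat f_i(x_i,Z)=f_i(x_i,x_i+Z)$ includes the player's own effect on the
aggregate, and is taken convex in $x_i$.

\begin{definition}[VNE]
A profile $\hat x\in\prod_i\X_i$ with aggregate $\hat X\in A$ is a \emph{VNE} of
$\G(A)$ if there are $h_i\in\partial_1\hat f_i(\hat x_i,\hat X-\hat x_i)$ such
that
\begin{equation}\label{eq:vne}
\sum_i\langle h_i,x_i-\hat x_i\rangle\ge0
\quad\text{for all }x\in\prod_i\X_i\text{ with }\sum_ix_i\in A.
\end{equation}
\end{definition}

\section{Games with a Continuum of Players}\label{sec:nonatomic}

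In a nonatomic aggregative game $G(A)$, the players form the interval
$\Theta=[0,1]$ with Lebesgue measure. Player $\theta$ picks
$x_\theta\in\X_\theta$ and pays $f_\theta(x_\theta,\agg x)$. The sets of
profiles and of aggregate actions are
\[
\FX=\{x\in L^2: x_\theta\in\X_\theta\text{ a.e.}\},\qquad
\SX=\{\agg x: x\in\FX\},
\]
and $A$ is a closed convex set that meets $\SX$. Fix $M,B_f>0$ and let
$\M=[0,M+1]^T$.

\begin{assumption}[Action sets and costs]\label{as:basic}
Each $\X_\theta$ is a nonempty convex compact subset of $\M\cap N_M(0)$. For
$Y\in\M$, each $f_\theta(\cdot,Y)$ is convex on a neighborhood of $\M$, and its
subgradients at points of $\M$ have norm at most $B_f$.
\end{assumption}

For $x\in L^2$ with values in $\M$, let
$H(x)=\{g\in L^2: g_\theta\in\partial_1f_\theta(x_\theta,\agg x)\text{ a.e.}\}$.

\begin{definition}[VWE]
A profile $x^*\in\FX$ with aggregate $X^*=\agg x^*\in A$ is a \emph{VWE} of
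$G(A)$ if there is $g\in H(x^*)$ such that
\begin{equation}\label{eq:vwe}
\langle g,x-x^*\rangle_2\ge0
\quad\text{for all }x\in\FX\text{ with }\agg x\in A.
\end{equation}
\end{definition}

\begin{definition}[Monotonicity]
The game is \emph{strongly monotone} with modulus $\alpha>0$ if
$\langle g-k,x-y\rangle_2\ge\alpha\|x-y\|_2^2$ for all $x,y\in L^2$ with values
in $\M$, all $g\in H(x)$ and all $k\in H(y)$. It is \emph{aggregatively strongly
monotone} with modulus $\beta>0$ if this holds with $\beta\|\agg x-\agg y\|^2$
on the right.
\end{definition}

\section{Approximation by Finite-Player Games}\label{sec:approx}

\subsection{Approximating Sequences}

\begin{definition}[AAS]\label{def:aas}
Let $\G^\nu(A^\nu)$, $\nu\ge1$, be finite-player games with action sets
$\X_i^\nu$ and costs $f_i^\nu$. For each $\nu$, partition $\Theta$, up to a null
set, into cells $\Theta_i^\nu$ of measure $\mu_i^\nu>0$, one for each player.
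For $\theta\in\Theta_i^\nu$, put $\Y_\theta^\nu=\X_i^\nu/\mu_i^\nu$, assumed to
lie in $\M$. The games form an \emph{atomic approximating sequence} (AAS) of
$G(A)$ if the following quantities tend to $0$:
\begin{align*}
\delta^\nu&=\max_i\sup_{\theta\in\Theta_i^\nu}d_H(\X_\theta,\Y_\theta^\nu),
\qquad\qquad D^\nu=d_H(A^\nu,A),\\
d^\nu&=\max_i\sup_{\theta\in\Theta_i^\nu}\ \sup_{z,Y\in\M}
d_H\big(\partial_1f_i^\nu(\mu_i^\nu z,Y),\,\partial_1f_\theta(z,Y)\big),\\
\lambda^\nu&=\max_i\sup_{z,Y\in\M}\
\sup\Big\{\dist\big(\xi,\partial_1f_i^\nu(\mu_i^\nu z,Y)\big):
\xi\in\partial_1\hat f_i^\nu(\mu_i^\nu z,Y-\mu_i^\nu z)\Big\}.
\end{align*}
\end{definition}

The inclusion of the action sets in $\M$ is implicit in \cite{JW}, where $H$ is
defined, and costs are compared, only on $\M$. Write
$\SX^\nu=\sum_i\X_i^\nu$. For a profile $x$ of $\G^\nu$, let
$\psi^\nu(x)\in L^2$ be equal to $x_i/\mu_i^\nu$ on $\Theta_i^\nu$. Then
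$\agg\psi^\nu(x)=\sum_ix_i$.

\begin{assumption}[Slater condition]\label{as:slater}
$\ri\SX\cap\ri A\neq\emptyset$.
\end{assumption}

\begin{assumption}[No new directions]\label{as:span}
For all $\nu$, the set $\SX^\nu-A^\nu$ lies in $E=\spa(\SX-A)$.
\end{assumption}

Both hold, with $E=\R^T$, as soon as $\SX$ meets the interior of $A$.
Assumption~\ref{as:span} is all that we need from the following hypotheses of
\cite{JW}. The first is part of its Definition 4.1. The second is given by its
Assumption 7, in which the boundary of $\X_\theta$ is taken in $\spa\X_\theta$.
\begin{itemize}
\item[(S1)] $\spa A^\nu=\spa A$, and $\spa\Y_\theta^\nu=\spa\X_\theta$ for
a.e.\ $\theta$.
\item[(S2)] There are $\eta>0$ and $\bar x\in\FX$ with
$N_\eta(\bar x_\theta)\cap\spa\X_\theta\subset\X_\theta$ for a.e.\ $\theta$.
\end{itemize}

\begin{proposition}\label{prop:span}
Conditions (S1) and (S2) imply Assumption~\ref{as:span}. This remains true if
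spans are replaced by affine hulls in (S1) and (S2).
\end{proposition}

\begin{proof}
Let $v\in\FX$, or let $v=\psi^\nu(x)$ for a profile $x$ of $\G^\nu$. Then $v$ is
bounded and $v_\theta\in\spa\X_\theta$, so $\bar x\pm tv\in\FX$ for small $t>0$.
Hence $t\agg v\in\SX-\SX\subset E$. Thus $E$ contains $\SX$ and $\SX^\nu$. It
then contains $A$, and so $A^\nu$.

With affine hulls, $\bar x+t(v-\bar x)\in\FX$ for small $t>0$, so
$\SX^\nu\subset\aff\SX$. Hence $\SX^\nu-A^\nu$ lies in
$\aff\SX-\aff A=\aff(\SX-A)\subset E$.
\end{proof}

\subsection{Convergence of Profiles and of Aggregates}

\begin{theorem}[Theorem 4.1 of \cite{JW}, corrected]\label{thm:main}
Let $(\G^\nu(A^\nu))_\nu$ be an AAS of $G(A)$, and let
Assumptions~\ref{as:basic}--\ref{as:span} hold. Let $x^*$ be a VWE of $G(A)$ and
$\hat x^\nu$ a VNE of $\G^\nu(A^\nu)$, with aggregates $X^*$ and $\hat X^\nu$.
There is $\rho>0$, depending only on $M$, $\SX$ and $A$, with the following
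property. Put $K_A=(M+1)/\rho$ and
\[
e^\nu=(3B_f+1)K_A\max(\delta^\nu,D^\nu)+(2M+1)(d^\nu+\lambda^\nu),
\]
so that $e^\nu\to0$. Whenever $\max(\delta^\nu,D^\nu)<\rho$:
\begin{itemize}
\item[(1)] if $G$ is aggregatively strongly monotone with modulus $\beta$, then
$\|\hat X^\nu-X^*\|^2\le e^\nu/\beta$;
\item[(2)] if $G$ is strongly monotone with modulus $\alpha$, then
$\|\psi^\nu(\hat x^\nu)-x^*\|_2^2\le e^\nu/\alpha$.
\end{itemize}
Without constraints ($A=A^\nu=\R^T$), statements (1) and (2) hold whenever
$\delta^\nu\le1/2$, with $e^\nu=2B_f\delta^\nu+(2M+1)(d^\nu+\lambda^\nu)$.
\end{theorem}

The statement in \cite{JW} asserts the existence of two constants
$\rho,\bar\rho$, which enter only through their minimum. Both can be taken equal
to our $\rho$. By Proposition~\ref{prop:span}, the only hypothesis we have added
is Assumption~\ref{as:slater}.

The proof needs one lemma. It allows a variational inequality to be tested at a
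profile that is not feasible.

\begin{lemma}[Price of infeasibility]\label{lem:price}
Let $U\subset L^2$ be convex, with $\|u\|_2\le R$ on $U$, and let
$C\subset\R^T$ be nonempty and convex. Suppose that
$S=\{\agg u-c: u\in U,\ c\in C\}$ lies in a subspace $E$ and that, for some
$s>0$,
\begin{equation}\label{eq:margin}
\sup_{z\in S}\langle p,z\rangle\ge s\|p\|\quad\text{for all }p\in E.
\end{equation}
Let $x\in U$ and $g\in L^2$ satisfy $\langle g,u-x\rangle_2\ge0$ for all
$u\in U$ with $\agg u\in C$. Then, for all $w\in L^2$,
\[
\langle g,x-w\rangle_2\le\|g\|_2
\Big(\dist(w,U)+\frac{2R}{s}\big(\dist(w,U)+\dist(\agg w,C)\big)\Big).
\]
\end{lemma}

\begin{proof}
In $\R\times E$, the convex set
$\{(\langle g,u-x\rangle_2,\ \agg u-c): u\in U,\ c\in C\}$ misses the half-line
$(-\infty,0)\times\{0\}$. By (F1), there is a nonzero pair
$(t,p)\in[0,\infty)\times E$ such that
\begin{equation}\label{eq:price}
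\langle p,\agg u-c\rangle\le t\,\langle g,u-x\rangle_2
\quad\text{for all }u\in U,\ c\in C.
\end{equation}
Taking suprema and using \eqref{eq:margin} gives $s\|p\|\le2Rt\|g\|_2$. In
particular $t\neq0$, so we may rescale to $t=1$ and $\|p\|\le2R\|g\|_2/s$. Now
\eqref{eq:price} yields, for $u\in U$ and $c\in C$,
\[
\langle g,x-w\rangle_2\le\langle g,u-w\rangle_2-\langle p,\agg u-c\rangle
\le\|g\|_2\|u-w\|_2+\|p\|\big(\|u-w\|_2+\|\agg w-c\|\big).
\]
Take the infimum over $u$ and $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumption~\ref{as:slater} and (F2), $0\in\ri(\SX-A)$. So there is
$r\in(0,1]$ with
\begin{equation}\label{eq:ball}
E\cap N_r(0)\subset\SX-A.
\end{equation}
Set $\rho=r/(18(M+1))$. Fix $\nu$, and write $\delta=\delta^\nu$,
$m=\max(\delta^\nu,D^\nu)$ and $\gamma=d^\nu+\lambda^\nu$. We may assume that
$\gamma$ is finite. Let $g$ be as in \eqref{eq:vwe}, and let $(h_i)$ be as in
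\eqref{eq:vne} for $\hat x^\nu$. Put $y=\psi^\nu(\hat x^\nu)$, and let
$h\in L^2$ be equal to $h_i$ on $\Theta_i^\nu$.

\smallskip
\emph{Step 1: the VNE as an element of $L^2$.}
Let $\FY=\{v\in L^2: v_\theta\in\Y_\theta^\nu\text{ a.e.}\}$. If $v\in\FY$, then
$\int_{\Theta_i^\nu}v\in\X_i^\nu$, because $\X_i^\nu$ is closed and convex. So
the set of aggregates of $\FY$ is $\SX^\nu$, and \eqref{eq:vne} gives
\begin{equation}\label{eq:lift}
\langle h,v-y\rangle_2
=\sum_i\Big\langle h_i,\int_{\Theta_i^\nu}v-\hat x_i^\nu\Big\rangle\ge0
\quad\text{for all }v\in\FY\text{ with }\agg v\in A^\nu.
\end{equation}

\emph{Step 2: player-by-player projections.}
Given $x\in\FX$, project $x_\theta$ onto $\Y_\theta^\nu$. Project also
$y_\theta$ onto $\X_\theta$, and $h_\theta$ onto
$\partial_1f_\theta(y_\theta,\hat X^\nu)$. By Definition~\ref{def:aas}, this
gives
\begin{equation}\label{eq:proj}
\dist(x,\FY)\le\delta\ \text{ for all }x\in\FX,\qquad
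\dist(y,\FX)\le\delta,\qquad
\|k-h\|_2\le\gamma\ \text{ for some }k\in H(y),
\end{equation}
provided that the projections are measurable in $\theta$. On a cell, the first
one is a continuous function of $x_\theta$. The other two project a fixed vector
onto a convex compact set $F(\theta)$. Since $\delta^n,d^n\to0$, the map $F$ is
a.e.\ the Hausdorff limit of maps with convex compact values that are constant
on the cells $\Theta_j^n$. The nearest point depends continuously on such a set,
by compactness and uniqueness. So these projections are a.e.\ limits of simple
functions.

\smallskip
\emph{Step 3: testing each equilibrium at the other.}
Suppose $m<\rho$. By \eqref{eq:proj}, each point of $\SX-A$ is within
$2m\le r/2$ of $\SX^\nu-A^\nu$. By \eqref{eq:ball}, this applies to $rp/\|p\|$
for every nonzero $p\in E$. Hence both sets satisfy \eqref{eq:margin} with
$s=r/2$, and both lie in $E$ by Assumption~\ref{as:span}. In view of
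\eqref{eq:vwe} and \eqref{eq:lift}, Lemma~\ref{lem:price} applies with $R=M+1$
and with $(U,C,x,g,w)$ equal to
\[
(\FX,A,x^*,g,y)\qquad\text{or}\qquad(\FY,A^\nu,y,h,x^*).
\]
In each case both distances in its conclusion are at most $m$. Moreover
$\|g\|_2\le B_f$ and $\|h\|_2\le\|k\|_2+\gamma\le B_f+\gamma$. Since
$m+8(M+1)m/r\le m/(2\rho)$, we obtain
\begin{equation}\label{eq:two}
\langle g,x^*-y\rangle_2\le B_f\,\kappa,\qquad
\langle h,y-x^*\rangle_2\le(B_f+\gamma)\,\kappa,
\end{equation}
with $\kappa=m/(2\rho)$. Without constraints, \eqref{eq:two} holds with
$\kappa=\delta$: test \eqref{eq:vwe} and \eqref{eq:lift} directly at the
projections of $y$ and $x^*$. In both cases of the theorem,
$\delta\le\kappa\le1/2$.

\smallskip
\emph{Step 4: monotonicity.}
From \eqref{eq:proj}, \eqref{eq:two} and $\|y-x^*\|_2\le2M+\delta$,
\begin{align*}
\langle g-k,x^*-y\rangle_2
&=\langle g,x^*-y\rangle_2+\langle h,y-x^*\rangle_2+\langle k-h,y-x^*\rangle_2\\
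&\le2B_f\kappa+(2M+\delta+\kappa)\gamma
\ \le\ 2B_f\kappa+(2M+1)\gamma\ \le\ e^\nu.
\end{align*}
As $g\in H(x^*)$ and $k\in H(y)$, the left side is at least
$\beta\|X^*-\hat X^\nu\|^2$ in case (1), and at least $\alpha\|x^*-y\|_2^2$ in
case (2).
\end{proof}

\begin{remark}
The pseudo-VNE of \cite[Appendix]{JW} are defined by \eqref{eq:vne} with
$h_i\in\partial_1f_i(\hat x_i,\hat X)$. The same proof, with $\gamma=d^\nu$,
gives Theorem~\ref{thm:main} for them with $\lambda^\nu$ replaced by $0$.
\end{remark}

\subsection{Necessity of the Two Corrections}

Both counterexamples have the following form. Take a point $Q\in\R^T$, nonempty
convex compact sets $C^\nu\to C$ in $\R_+^T$, and $M$ large enough. In the
nonatomic game, let
\[
\X_\theta=C,\qquad f_\theta(z,Y)=\tfrac12\|z-Q\|^2.
\]
Then $\SX=C$ and $H(x)=\{x-Q\}$, so both monotonicity properties hold with
$\alpha=\beta=1$. The game $\G^\nu$ has $\nu$ players, with
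\[
\mu_i^\nu=1/\nu,\qquad \X_i^\nu=C^\nu/\nu,\qquad
f_i^\nu(z,Y)=\tfrac1{2\nu}\|\nu z-Q\|^2.
\]
Then $\SX^\nu=C^\nu$, $\delta^\nu=d_H(C^\nu,C)$ and $d^\nu=\lambda^\nu=0$. The
players are identical and the costs are quadratic, so the convexity, continuity
and measurability hypotheses of \cite[Assumptions 1--6]{JW} hold. Its
Assumption 7 holds if $C$ has nonempty interior in its span. Below,
$t=1/(\nu+1)$.

\begin{proposition}\label{prop:nec}
Let $C\subset\R_+^T$ and $A\subset\R^T$ be convex and compact, and let $C$ have
nonempty interior in its span. Suppose that $\ri C\cap\ri A=\emptyset$ and that
$C\cap A$ contains two distinct points $P,Q$. Then there are a game $G(A)$ with
$\SX=C$ and an AAS that satisfy all the hypotheses of \cite[Theorem 4.1]{JW},
with $\alpha=\beta=1$, and for which $X^*=Q$ but $\hat X^\nu=P$ for all $\nu$.
\end{proposition}

\begin{proof}
Choose $c\in\ri C$ and $a\in\ri A$, and use the games above with
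\[
C^\nu=\conv\big(\{P\}\cup((1-t)C+tc)\big),\qquad
A^\nu=\conv\big(\{P\}\cup((1-t)A+ta)\big).
\]
These convex compact sets converge to $C$ and $A$ and have the same affine hulls
as their limits, so (S1) holds. By (F3), $C^\nu\subset\{P\}\cup\ri C$ and
$A^\nu\subset\{P\}\cup\ri A$. Hence $C^\nu\cap A^\nu=\{P\}$, and every feasible
profile of $\G^\nu(A^\nu)$ has aggregate $P$. The profile $\hat x_i^\nu=P/\nu$
is a VNE, with $h_i=P-Q$. The VWE is the constant profile $Q$, with $g=0$.
\end{proof}

The condition on the span of $C$ is no restriction, since (S2) forces it on
$\SX$. Indeed, (S2) gives $\agg\bar x\pm(\eta/M)Z\in\SX$ for all $Z\in\SX$.
Thus, when $\SX\cap A$ is not a single point, Assumption~\ref{as:slater} is the
weakest condition on $(\SX,A)$ under which the original estimates hold for all
games and all approximating sequences.

For a concrete case, cut the square $[0,1]^2$ into two closed triangles $C$ and
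$A$ along the diagonal from $P=(0,0)$ to $Q=(1,1)$. The argument of \cite{JW}
fails here at its Lemma 4.4, which asserts that some profile with values in the
interior of $C$ has its aggregate in $A$.

\begin{example}[No constraint]\label{ex:free}
For games without constraint, \cite[Theorem 4.1]{JW} replaces $K_A$ by $0$. The
error would then vanish whenever $d^\nu=\lambda^\nu=0$. Take $Q=0$,
$C=[1,2]\times[0,1]$ and $C^\nu=\conv(C\cup\{q\})$, where
$q=\big(1-t,\sqrt{t(1-t)}\big)$. Then $\delta^\nu=t$, and $x^*$ is the constant
profile $(1,0)$. Since $\langle q,z\rangle\ge1-t=\|q\|^2$ on $C^\nu$, each
player of $\G^\nu$ plays $q/\nu$. Therefore
\[
\|\psi^\nu(\hat x^\nu)-x^*\|_2^2=\|\hat X^\nu-X^*\|^2=t^2+t(1-t)=\delta^\nu.
\]
The bound must therefore contain a term of order $\delta^\nu$, as it does in
Theorem~\ref{thm:main}.
\end{example}

\section{Conclusion}

Under a Slater condition, the coupling constraint enters the approximation
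theorem only through a price in $\R^T$. One ball in $\SX-A$ bounds this price
for the nonatomic game and for all sufficiently close games of the sequence. The
rest of the proof is the same as for games without coupling. When the Slater
condition fails and $\SX\cap A$ is not a point, Proposition~\ref{prop:nec} shows
that a convergence result needs further information on the game or on the
approximating sequence.

\end{document}
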